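\documentclass[12pt]{amsart}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title[Polarization and Condition H]{Polarization and Condition H:\\ A Short Proof with Three Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Crespo and Ravent\'os-Pujol (2025) studied the Esteban--Ray model of polarization with indivisible individuals. For antagonism functions that are monotone, continuous in distance, and zero exactly at distance zero, they proved that rankings are invariant under scaling of the population (Condition H) if and only if antagonism is a power of group size times a function of distance. We give a short, self-contained proof based on a minimum argument. It uses Condition H only for societies made of two or three groups of equal size.
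\end{abstract}

\maketitle

\section*{Introduction}

Esteban and Ray (1994)~\cite{ER} measure the polarization of a society by adding up the antagonisms between its members. A person in a group of size $\pi$ feels an antagonism $\theta(\pi,d)$ toward a person at distance $d$. Three axioms and a scale invariance property, Condition H, then determine the form of $\theta$ (see also the correction in~\cite{KNS}). Crespo and Ravent\'os-Pujol~\cite{CR}, henceforth CR, reconsidered the model with integer group sizes. Their main theorem \cite[Theorem~2.1]{CR} says that, for antagonism functions as in Definition~\ref{def:theta} below, Condition H by itself is equivalent to $\theta(\pi,d)=\pi^\alpha f(d)$. Their analysis of each of the three axioms starts from this formula.

The proof by CR, which is the only one we know, approximates a ratio of antagonisms by fractions and represents each fraction by two societies that may have arbitrarily many groups. It then takes two successive limits and closes by quoting a theorem of Erd\H{o}s~\cite{Erdos} on arithmetic functions.

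We offer a simpler proof of the same theorem. Condition H says that scaling the population changes polarization from $t$ to some value $G(t)$. The polarization of three groups is the sum of the polarizations of the three pairs they form. Therefore, if the factor $G(t)/t$ is as small as possible for a triple, it is as small as possible for each of its pairs. Every level of polarization occurs among such pairs, so the factor is constant. A classical argument of a few lines then gives the power law.

The proof also yields a little more. It is enough to impose Condition H on societies of two or three equal groups, whereas two equal groups do not suffice.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:H} contains the whole proof. Section~\ref{sec:compare} compares it with earlier work and records which ideas are borrowed.

\section{The Model}\label{sec:model}

The definitions are those of CR. We write $\N_{++}=\{1,2,\dots\}$ and $\R_+=[0,\infty)$.

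\subsection{Distributions and antagonism}

A \emph{distribution} $x=(\bm\pi,\bm y)$ consists of $n\ge2$ groups, with sizes $\pi_1,\dots,\pi_n\in\N_{++}$ and distinct positions $y_1,\dots,y_n\in\R$.

\begin{definition}\label{def:theta}
An \emph{effective antagonism function} is a map $\theta:\N_{++}\times\R_+\to\R$ that is non-decreasing in each variable, is continuous in the second, and satisfies $\theta(\pi,0)=0$ and $\theta(\pi,d)>0$ for $d>0$.\footnote{CR also allow the argument $\pi=0$, at which their proof takes both $\theta$ and the factor depending on $\pi$ to be zero. This is only a convention, since groups are never empty and $P$ does not involve $\theta(0,\cdot)$.} The \emph{polarization index} it induces is
\[
P(\bm\pi,\bm y)=\sum_{i=1}^n\sum_{j=1}^n\pi_i\pi_j\,\theta(\pi_i,|y_i-y_j|).
\]
\end{definition}

\subsection{Scaling the population}

For $x=(\bm\pi,\bm y)$ and $\lambda\in\N_{++}$, put $\lambda x=(\lambda\bm\pi,\bm y)$.

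\begin{definition}[Condition H]
The index $P$ satisfies \emph{Condition H} if, for all distributions $x$ and $x'$,
\begin{equation}\label{eq:H}
P(x)\ge P(x')\quad\Longrightarrow\quad P(\lambda x)\ge P(\lambda x')\ \text{ for every }\lambda\in\N_{++}.
\end{equation}
\end{definition}

Let $\mathcal E$ be the set of distributions whose vector of sizes is $(p,p)$ or $(p,p,p)$ for some $p\in\N_{++}$.

\section{The Antagonism Functions that Satisfy Condition H}\label{sec:H}

The argument has three steps. We first describe the effect of scaling by a function $G$ of one variable. We then show that $G$ is linear, which separates group size from distance. Finally, we identify the dependence on group size. The equivalence of (a) and (c) below is the theorem of CR, and statement (b) is our addition.

\begin{theorem}\label{thm:main}
Let $P$ be induced by an effective antagonism function $\theta$. The following are equivalent.
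\begin{itemize}
\item[(a)] $P$ satisfies Condition H.
\item[(b)] Implication \eqref{eq:H} holds for all $x,x'\in\mathcal E$.
\item[(c)] There are a real number $\alpha\ge0$ and a continuous non-decreasing function $f:\R_+\to\R$, with $f(0)=0$ and $f(d)>0$ for $d>0$, such that
\[
\theta(\pi,d)=\pi^\alpha f(d)\qquad\text{for all }\pi\in\N_{++},\ d\in\R_+.
\]
\end{itemize}
\end{theorem}

\begin{proof}
If (c) holds, then $P(\lambda x)=\lambda^{\alpha+2}P(x)$, which gives (a). Clearly (a) implies (b). Assume (b).

Two groups of size $p$ at distance $d$ have polarization $F_p(d):=2p^2\theta(p,d)$. The function $F_p$ is continuous, $F_p(0)=0$, and $F_p(1)\ge2p^2\theta(1,1)\to\infty$ as $p\to\infty$. Thus each $t>0$ is a value of $F_p$ for all large $p$.

\medskip\noindent\emph{Step 1: The function $G$.}
Fix $\lambda\in\N_{++}$. By (b), the rule
\[
G(P(x))=P(\lambda x),\qquad x\in\mathcal E,
\]
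gives a well-defined, non-decreasing function $G:(0,\infty)\to(0,\infty)$. It is onto, because $G(F_p(d))=F_{\lambda p}(d)$ for $d>0$. Hence it has no jumps and is continuous.

\medskip\noindent\emph{Step 2: $G$ is linear.}
For $a,b>0$, three groups of size $p$ placed at $0$, $a$ and $a+b$ have polarization $F_p(a)+F_p(b)+F_p(a+b)$. Therefore
\begin{equation}\label{eq:triple}
\begin{aligned}
G\big(F_p(a)+F_p(b)+F_p(a+b)\big)&=F_{\lambda p}(a)+F_{\lambda p}(b)+F_{\lambda p}(a+b)\\
&=G(F_p(a))+G(F_p(b))+G(F_p(a+b)).
\end{aligned}
\end{equation}
Letting $b\to0$ in the first line gives $G(2t)=2G(t)$ for $t=F_p(a)$, that is, for every $t>0$. So the continuous function $G(t)/t$ is unchanged when $t$ is doubled. Its minimum $c$ over $[1,2]$ is then its minimum over $(0,\infty)$, and is attained at arbitrarily large $t$.

Given $s>0$, choose $t>2s$ with $G(t)=ct$. Take $p$ with $F_p(1)\ge t$, and $a>0$ with $F_p(a)=s$. The sum $F_p(a)+F_p(b)+F_p(a+b)$ equals $2s<t$ at $b=0$ and exceeds $t$ at $b=1$, so it equals $t$ for some $b>0$. Applying $G(r)\ge cr$ to the last two terms of \eqref{eq:triple}, we get
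\[
ct=G(t)\ge G(s)+c(t-s).
\]
Thus $G(s)\le cs$, and so $G(s)=cs$ by the minimality of $c$.

\medskip\noindent\emph{Step 3: The power law.}
Step 2 gives $F_{\lambda p}=cF_p$, with $c$ depending only on $\lambda$. Writing $\phi(\lambda)=c/\lambda^2$, we have
\[
\theta(\lambda p,d)=\phi(\lambda)\,\theta(p,d)\qquad\text{for all }\lambda,p\in\N_{++},\ d\in\R_+.
\]
In particular $\theta(\pi,d)=\phi(\pi)f(d)$, where $f=\theta(1,\cdot)$ has the properties listed in (c). It follows that $\phi$ is non-decreasing, $\phi(1)=1$, and $\phi(\lambda p)=\phi(\lambda)\phi(p)$.

Define $\alpha\ge0$ by $\phi(2)=2^\alpha$. If $2^j\le n<2^{j+1}$, then $\phi(n)$ and $n^\alpha$ both lie in $[2^{j\alpha},2^{(j+1)\alpha}]$, so their ratio lies in $[2^{-\alpha},2^\alpha]$. For $n=\pi^k$ this reads
\[
2^{-\alpha}\le\left(\frac{\phi(\pi)}{\pi^\alpha}\right)^{k}\le2^\alpha\qquad\text{for all }k\in\N_{++},
\]
which forces $\phi(\pi)=\pi^\alpha$.
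\end{proof}

\begin{remark}
CR mention two other domains for group sizes, and both are covered. If sizes are the positive multiples of a unit $u$, apply the theorem to $(n,d)\mapsto\theta(nu,d)$. If sizes are arbitrary positive reals, as in~\cite{ER}, the same proof gives $\theta(\lambda p,d)=\lambda^\alpha\theta(p,d)$ for real $p>0$ and $\lambda\in\N_{++}$. Hence $\theta(\pi,d)=\pi^\alpha f(d)$ for rational $\pi>0$, and by monotonicity for all $\pi>0$. Conversely, this formula gives $P(\lambda x)=\lambda^{\alpha+2}P(x)$ for every real $\lambda>0$.
\end{remark}

The triples cannot be removed from statement (b).

\begin{example}\label{ex:two}
The effective antagonism function $\theta(\pi,d)=d^2+\pi d^3$ has $F_p(d)=2(pd)^2+2(pd)^3$. Societies of two equal groups are thus ranked by the product $pd$, and scaling preserves this ranking. Yet $\theta(2,d)/\theta(1,d)=(1+2d)/(1+d)$ is not constant, so (c) fails.
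\end{example}

\section{Comparison with the Earlier Proof}\label{sec:compare}

Both proofs pass through the identity $\theta(\lambda\pi,d)=\phi(\lambda)\theta(\pi,d)$, which we take from CR as the intermediate goal. To reach it, CR attach an exponent to each of two pairs $(\pi,d)$ and $(\pi',d')$, and choose fractions $n_k/m_k$ converging to $\pi^2\theta(\pi,d)/({\pi'}^2\theta(\pi',d'))$. They build societies with $m_k+1$ and $n_k+1$ groups, all but one of them in a cluster with spacing $\epsilon$. The exponents are compared by letting $\epsilon\to0$ and then $k\to\infty$, once with fractions from above and once from below.

In our notation those clusters amount to $G(mt)=mG(t)$ for every $m$. We keep only the case $m=2$, which is the limit $b\to0$ in Step 2. The minimum argument replaces the exponents, the approximating fractions and the large societies, so that the linearity of $G$ is read from the single identity~\eqref{eq:triple}. Expressing an ordinal invariance through a function such as $G$ is a standard device. Treating $G(t)/t$ as a weighted mean of its own values is also familiar, from the study of Cauchy's equation on restricted domains (see~\cite{Sablik} for that subject).

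For the last step CR quote Erd\H{o}s~\cite{Erdos}, whose theorem assumes multiplicativity only for coprime arguments. The completely multiplicative case, which is all that is needed, is known to be much easier, as Ansorena and Varona~\cite{AV} point out. The second paragraph of Step 3 is a form of the classical argument for that case, and we claim no novelty for it. With it included, the only outside facts used are elementary properties of continuous and monotone functions on an interval.

\section{Concluding Remarks}

The three axioms of Esteban and Ray compare societies with at most three groups. Theorem~\ref{thm:main} shows that, for indices induced by effective antagonism functions, Condition H can be restricted to such societies as well. The results of CR that assume Condition H therefore hold under statement (b).

Example~\ref{ex:two} concerns only pairs of equal groups. We have not determined whether it would suffice to impose Condition H on all two-group societies, including those whose groups differ in size.

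\begin{thebibliography}{9}

\bibitem{AV}
J.~L. Ansorena and J.~L. Varona, \emph{On a theorem of Erd\H{o}s concerning additive functions}, Crux Mathematicorum \textbf{33} (2007), 294--296.

\bibitem{CR}
J.~A. Crespo and A. Ravent\'os-Pujol, \emph{Revisiting the measurement of polarization}, arXiv:2511.18944 (2025).

\bibitem{Erdos}
P. Erd\H{o}s, \emph{On the distribution function of additive functions}, Annals of Mathematics (2) \textbf{47} (1946), 1--20.

\bibitem{ER}
J.-M. Esteban and D. Ray, \emph{On the measurement of polarization}, Econometrica \textbf{62} (1994), 819--851.

\bibitem{KNS}
Y. Kawada, Y. Nakamura and K. Sunada, \emph{A characterization of the Esteban--Ray polarization measures}, Economics Letters \textbf{169} (2018), 35--37.

\bibitem{Sablik}
M. Sablik, \emph{Some remarks on Cauchy equation on a curve}, Demonstratio Mathematica \textbf{23} (1990), 477--490.

\end{thebibliography}

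\end{document}
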